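# Minimax limits of Bayesian sensor placement from prior samples, with and without derivative information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well $r$ sensors can be chosen by expected information gain (EIG) from $N$ evaluations of a nonlinear forward map at independent prior samples. The prior and the independent sensor noises are Gaussian, the parameter dimension is arbitrary, and each whitened sensor output has mean-square gradient at most $L^2$. Let $N=r^\alpha$ and $r\to\infty$, with $d$ candidate sensors and $r\ll d\le e^r$. For non-integer $\alpha>3$, we show that the minimax loss of EIG per sensor tends to $\frac12\log(1+L^2/\lceil\alpha\rceil)$. The minimax error in estimating the EIG tends to half of this value. If the full Jacobian is supplied at every sample, the limiting loss is still at least $\frac12\log(1+L^2/(\alpha+21))$, for every $\alpha>0$. A small loss $\eta$ per sensor therefore costs $r^{L^2/(e^{2\eta}-1)+O(1)}$ samples, with or without derivatives. The upper bound holds although no accurate surrogate can be learned on this class, but our estimator is not computationally efficient. The lower bounds are worst-case over the class and do not cover adaptively chosen parameters.

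## 1 Introduction

Measurements reduce uncertainty in the parameters of a physical model, and Bayesian optimal experimental design (OED) asks which measurements reduce it most. When the model is a partial differential equation (PDE), the scarce resource is the number of solves. A common strategy spends all of them in advance, at samples of the prior, and selects the sensors from the resulting training data.

Wu, O'Leary-Roseberry, Chen and Ghattas [1] use such data, together with Jacobians, to train a derivative-informed projected neural network (DIPNet). They bound the EIG error by a constant times the generalization error of the network. Their number of solves is dimension-independent when the active subspace and output spectra decay quickly, and they leave intrinsically high-dimensional problems for future work. This raises two questions. What can any method achieve from these data without spectral decay? How much do the derivatives contribute?

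Related work falls into four groups. (1) Stability estimates [2] convert an error in the map into an error in the EIG, but the cost of learning even a Lipschitz map depends on its input dimension [3]. (2) Variational and transport estimators [4, 5] are as accurate as their density families allow. (3) Bounds built from covariances and gradients [6] are exact for linear Gaussian models, with a gap otherwise governed by the nonlinearity. (4) For unstructured distributions, estimating entropy or mutual information can require exponentially many samples [7, 8]. None of these determines the best accuracy for a given number of solves under a gradient bound.

Here we answer both questions under one assumption: each sensor contributes at most $L^2$ to the trace of the active subspace matrix. With $r^\alpha$ forward solves and non-integer $\alpha>3$, we find the exact limiting minimax error and regret. We then show that Jacobians, even when free, lower the exponent needed for a small regret by at most an absolute constant. These results concern errors of order $r$, so they matter when each sensor adds a non-negligible amount of information. Our hard examples belong to the class but are not derived from a particular PDE.

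Several ingredients are borrowed. The estimator scores true data against a surrogate evidence, as in [1], and minimizes the score, as in [4]. Its analysis uses the coding argument of Barron and Cover [9]. Restricting Gaussian polynomials to random subspaces is due to Ghazi, Kamath and Raghavendra [10], who preserve correlations. To preserve an $r$-dimensional evidence, we continue the hyperplane iteration of Klartag and Regev [11] down to dimension nearly $r$. The Jacobian lower bound is close in spirit to "bounded independence plus noise" [12]. The other lower bound uses the second-moment method for random projections [13].

Section 2 sets up the problem and states the result. Section 3 presents the estimator and its error analysis. Section 4 constructs two hard design problems, and Section 5 concludes.

## 2 Problem setup

### 2.1 Bayesian inverse problems

After whitening, the parameter is $m\sim\mathcal N(0,I_n)$ and the data at all $d$ candidate sensors are
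$$y=F(m)+Z,\qquad Z\sim\mathcal N(0,I_d).$$
Let $\mathcal F$ be the class of maps $F:\mathbb R^n\to\mathbb R^d$, with $n$ arbitrary, whose components lie in the Gaussian Sobolev space $H^1$ and satisfy
$$\mathbb E|\nabla F_j(m)|^2\le L^2,\qquad j=1,\dots,d.$$
Let $\Pi_p$ be the orthogonal projection onto polynomials of degree at most $p$. The Hermite expansion gives
$$\mathbb E|F_j-\Pi_pF_j|^2\le L^2/(p+1).\tag{1}$$
In particular, $\operatorname{Var}F_j\le L^2$.

### 2.2 Expected information gain

For a set $S$ of sensors, the EIG is
$$\Psi(S)=I(m;y_S)=h(y_S)-\tfrac{|S|}{2}\log(2\pi e),$$
where $h$ is differential entropy. It is monotone and subadditive in $S$. Define
$$b(q)=\tfrac12\log(1+L^2/q).$$
Since Gaussians maximize entropy at fixed variance, $0\le\Psi(S)\le|S|\,b(1)$. Applying the same principle conditionally on a discrete label $\Lambda(m)$ gives, for any function $c$,
$$\Psi(S)\le\operatorname{Ent}(\Lambda)+\tfrac12\mathbb E|F_S(m)-c(\Lambda)|^2.\tag{2}$$

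### 2.3 Optimal experimental design from training data

A procedure receives $(m_i,F(m_i))_{i\le N}$, where the $m_i$ are independent prior samples. It knows $L$, may be randomized, and has unlimited computing time. It returns estimates $\widehat\Psi(S)$ or a design $\widehat S$ of size $r$. The minimax error and regret per sensor are
$$\mathcal E=\inf_{\widehat\Psi}\sup_{F\in\mathcal F}\frac1r\,\mathbb E\max_{|S|=r}|\widehat\Psi(S)-\Psi(S)|,\qquad
\mathcal R=\inf_{\widehat S}\sup_{F\in\mathcal F}\frac1r\,\mathbb E\Big[\max_{|S|=r}\Psi(S)-\Psi(\widehat S)\Big].$$
We write $\mathcal E^\nabla$ and $\mathcal R^\nabla$ when the procedure also receives every Jacobian $\nabla F(m_i)$. These data suffice to compute the sampled bases and to train the network in [1].

Throughout, $L>0$ and $\alpha>0$ are fixed, and
$$r\to\infty,\qquad N=\lfloor r^\alpha\rfloor,\qquad d/r\to\infty,\qquad d\le e^r.\tag{3}$$
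Implied constants never depend on $r$, $d$, $n$ or $F$.

**Theorem 1.** *In the regime (3), the following hold.*

*(a) If $\alpha>2$, then $\limsup\mathcal R\le b(\lceil\alpha\rceil)$ and $\limsup\mathcal E\le\frac12b(\lceil\alpha\rceil)$.*

*(b) For every $\alpha>0$, $\liminf\mathcal R^\nabla\ge b(\lfloor\alpha\rfloor+21)$ and $\liminf\mathcal E^\nabla\ge\frac12b(\lfloor\alpha\rfloor+21)$.*

*(c) If $\alpha>3$ is not an integer, then $\lim\mathcal R=2\lim\mathcal E=b(\lceil\alpha\rceil)$.*

To read this as a cost, put $\alpha_\eta=L^2/(e^{2\eta}-1)$. Limiting regret at most $\eta$ is attainable without derivatives if $\alpha\ge\alpha_\eta$ and $\alpha>2$. It is unattainable even with derivatives if $\alpha<\alpha_\eta-21$.

## 3 Estimation method

In this section $\alpha>2$, and we set
$$p=\lceil\alpha\rceil-1,\qquad T=\log r,\qquad K=\lceil rT^5\rceil,\qquad\sigma^2=1+L^2/(p+1).$$

### 3.1 Evidence estimator with polynomial surrogates

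We use half of the samples to compute the median of each output, and subtract it from that output. This does not change $\Psi$. By the Chebyshev and Hoeffding inequalities, all medians are within $2L$ of the means, except with probability $de^{-\Omega(N)}=o(1)$. We condition on this event, so that $\mathbb EF_j^2\le5L^2$. Adding simulated noise to the remaining $N'\ge N/2$ outputs gives independent copies $y_i$ of $y$.

The polynomial maps $\mathbb S^{K-1}\to\mathbb R^r$ of degree at most $p$ form a space of dimension at most $r(K+1)^p$. In the supremum norm, let $\mathcal P$ be a minimal $r^{-p-2}$-net of its ball of radius $r^{p+1}$. A volume comparison gives
$$\log|\mathcal P|=O(r^{p+1}T^{5p+1}).\tag{4}$$

Let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2I_r)$, and let $\theta$ be uniform on $\mathbb S^{K-1}$. We associate with a map $P$ the evidence
$$q_P(y)=\tfrac12\gamma_1(y)+\tfrac12\mathbb E_\theta\,\gamma_\sigma(y-P(\theta)).$$
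With $B=\{y\in\mathbb R^r:|y|^2\le rT\}$, the estimator is
$$\widehat\Psi(S)=\min_{P\in\mathcal P}\frac1{N'}\sum_{i=1}^{N'}\mathbf 1_B(y_{i,S})\log\frac1{q_P(y_{i,S})}-\frac r2\log(2\pi e).\tag{5}$$
It never uses the inputs $m_i$. The surrogate $P$ only has to reproduce the distribution of the data.

### 3.2 Random projection of the parameter

We use the following result [11, Theorem 5.2]. Let $f,g$ be bounded probability densities relative to the uniform measure on $\mathbb S^{j-1}$, and put $s=\log(2\|f\|_\infty)\log(2\|g\|_\infty)$. There are absolute constants $c_0,C_0>0$ such that, if $s\le c_0j$, a uniformly random orthonormal pair $(x,x')$ satisfies
$$|\mathbb Ef(x)g(x')-1|\le C_0s/j.\tag{6}$$

**Lemma 2.** *There is an absolute constant $C$ with the following property. Let $n\ge K\ge3$ and $R\ge1$, and let $f:\mathbb S^{n-1}\to[0,1]$ have mean $\bar f\ge e^{-R}$. Put $v=CR^2(\log K)^2/K$, and let $u>0$ satisfy $u+v\le R$. With probability at least $1-K^{-2}-v/u^2$, the mean of $f$ over the unit sphere of a uniformly random $K$-dimensional subspace is at least $\bar fe^{-u-v}$.*

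*Proof.* Generate $E_n\supset\dots\supset E_K$ by successive random hyperplanes, and let $\bar f_j$ be the mean of $f$ over the sphere of $E_j$. Suppose that $\bar f_j\ge e^{-2R}$. Given $E_j$, the ratio $\bar f_{j-1}/\bar f_j$ is a function of the random unit normal and has mean one.

Choose disjoint sets $A_+$ and $A_-$ of normals, each of measure $j^{-3}$, on which the ratio is largest and smallest. Apply (6) to $f/\bar f_j$ and the normalized indicator of either set. The averages of the ratio over $A_\pm$ are then within $\delta_j=C_1R(\log j)/j$ of one, for an absolute $C_1$. If $C$ is large enough, the condition $v\le R$ ensures that (6) applies, that $\delta_j\le\frac12$, and that $\sum_{j>K}\delta_j^2\le v$.

Replace the ratio on each of $A_\pm$ by its average there, and call the result $1+\xi_j$. Then $\xi_j$ has conditional mean zero. Also $|\xi_j|\le\delta_j$, since all other values of the ratio lie between the two averages. Put $\xi_j=0$ if $\bar f_j<e^{-2R}$.

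The probability that some normal falls in its set $A_+\cup A_-$ is at most $\sum_{j>K}2j^{-3}\le K^{-2}$. By the martingale maximal inequality, all sums $\xi_n+\dots+\xi_j$ are at least $-u$, except with probability $v/u^2$. Outside these two events, induction with $\log(1+\xi)\ge\xi-\xi^2$ gives $\bar f_j\ge\bar fe^{-u-v}\ge e^{-2R}$ for all $j\ge K$. ∎

**Lemma 3.** *For large $r$ and every $S$ of size $r$, some $P_S\in\mathcal P$ satisfies*
$$\mathbb E\Big[\mathbf 1_B(y_S)\log\frac1{q_{P_S}(y_S)}\Big]\le h(y_S)+r\,b(p+1)+O(r/T).$$

*Proof.* Let $\pi$ be the density of $y_S$. Put $X=\Pi_pF_S$ and $\tilde\pi(y)=\mathbb E\gamma_\sigma(y-X(m))$. Convexity of the Kullback–Leibler (KL) divergence and (1) give
$$D_{\rm KL}(\pi\|\tilde\pi)\le r\log\sigma+\frac{r+\mathbb E|F_S-X|^2}{2\sigma^2}-\frac r2\le r\,b(p+1).$$
Since $\tilde\pi\le1$, it follows that
$$\mathbb E_\pi[\mathbf 1_B\log(1/\tilde\pi)]\le h(y_S)+r\,b(p+1).\tag{7}$$

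For $y\in B$, let $f_y(m)=\exp(-|y-X(m)|^2/2\sigma^2)$. As $\mathbb E|X|^2\le5L^2r$, Jensen's inequality gives $\mathbb Ef_y\ge e^{-rT-5L^2r}$.

Append unused coordinates to $m$, and replace its law by the uniform law on $\sqrt{n'}\,\mathbb S^{n'-1}$. As $n'\to\infty$, the first $n$ coordinates converge to the prior in total variation and in all moments. Choose $n'$ so large that $\mathbb E|X|^2\le6L^2r$ and every $f_y$ with $y\in B$ retains at least half of its mean.

Let $P_E$ be the restriction of $X(\sqrt{n'}\,\cdot)$ to the unit sphere of a random $K$-dimensional subspace $E$, identified with $\mathbb S^{K-1}$. Apply Lemma 2 with $R=2rT$ and $u=r/T$, so that $v=O(r/T)$. For each $y\in B$, we obtain $\log(\tilde\pi(y)/q_{P_E}(y))\le O(r/T)$, except with probability $O(T/r)$. This logarithm is always at most $O(rT)$, because $q_{P_E}\ge\gamma_1/2$. Hence
$$\mathbb E_E\,\mathbb E_\pi\big[\mathbf 1_B\log_+(\tilde\pi/q_{P_E})\big]=O(r/T),\qquad\mathbb E_E\|P_E\|_{L^2}^2\le6L^2r.$$
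By Markov's inequality, one subspace $E$ satisfies both bounds up to a factor of three.

In a rotation-invariant space of scalar functions on a sphere, $\|f\|_\infty^2$ is at most the dimension times $\|f\|_{L^2}^2$. Thus $\|P_E\|_\infty^2\le18L^2r(K+1)^p\le r^{2p+2}$. Replacing $P_E$ by the nearest point of $\mathcal P$ changes $\log q_{P_E}$ by at most one on $B$. Combining these bounds with (7) proves the lemma. ∎

### 3.3 Error analysis

**Theorem 4.** *Assume (3) and $\alpha>2$. With probability $1-o(1)$, uniformly over $\mathcal F$, all designs of size $r$ satisfy*
$$-\delta\le\frac{\widehat\Psi(S)-\Psi(S)}r\le b(\lceil\alpha\rceil)+\delta,\qquad\delta=O\Big(\frac{\log\log r}{\log r}\Big).$$

*Proof.* The functions $\mathbf 1_B\log(1/q_{P_S})$ and $\mathbf 1_B\log(1/\pi)$ take values in $[0,O(rT)]$, the latter by Jensen's inequality. By Hoeffding's inequality, their sample means are within $r/T$ of their expectations, except with probability $e^{-\Omega(N/T^4)}$. There are at most $d^r\le e^{r^2}$ designs and $\alpha>2$, so this holds for all designs at once with probability $1-o(1)$. Lemma 3 now gives the upper bound.

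For the lower bound, every $P$ satisfies $\mathbb E_\pi\exp(\mathbf 1_B\log(q_P/\pi))\le2$. The sample mean of $\mathbf 1_B\log(q_P/\pi)$ therefore exceeds $r/T$ with probability at most $2^{N'}e^{-N'r/T}$. By (4) and $p<\alpha$, we may take a union bound over $P$ and $S$. This yields
$$\widehat\Psi(S)\ge\Psi(S)-\mathbb E_\pi[\mathbf 1_{B^c}\log(1/\pi)]-2r/T.$$
Put $\beta=\pi(B^c)\le(1+5L^2)/T$. The Gaussian entropy bound for $y_S$ conditioned on $B^c$ gives
$$\mathbb E_\pi[\mathbf 1_{B^c}\log(1/\pi)]\le\frac{\beta r}2\log\frac{2\pi e(1+5L^2)}\beta+\beta\log\frac1\beta=O\Big(\frac{r\log T}T\Big).\qquad∎$$

To obtain Theorem 1(a), choose the design that maximizes $\widehat\Psi$. For estimation, subtract $r\,b(\lceil\alpha\rceil)/2$ from $\widehat\Psi$ and clip the result to $[0,r\,b(1)]$. The exceptional event contributes $o(1)$ to either risk.

## 4 Lower bounds

We construct two problems in which one block of informative sensors is hidden among decoys. The decoys vary as much as the informative sensors, but essentially depend on only $o(r)$ shared variables.

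### 4.1 Common tools

**Lemma 5.** *Fix $b_*>0$ and either type of training data. Suppose that, for every fixed $M\ge2$ and $\delta>0$ and all large $r$, there are disjoint sets $S_1,\dots,S_M$ of $r$ sensors and random maps $F^1,\dots,F^M$ on a common parameter space such that:*

1. *$F^\kappa\in\mathcal F$ with probability $1-o(1)$;*
2. *under $F^\kappa$, $\ \mathbb E\min\{\Psi(S_\kappa),rb_*\}\ge(b_*-\delta)r$ and $\mathbb E\Psi(S_\kappa^c)\le\delta r$;*
3. *the $M$ laws of the training data, averaged over the maps, are within $o(1)$ of one another in total variation.*

*Then the limit inferior of the minimax regret is at least $b_*$, and that of the minimax error is at least $b_*/2$.*

*Proof.* Replace $F^\kappa$ by zero when it lies outside $\mathcal F$. This changes the bounds in condition 2 by $o(r)$ and preserves condition 3.

For any procedure, some $\kappa$ then has $\mathbb E_\kappa|\widehat S\cap S_\kappa|\le r/M+o(r)$. Since
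$$\Psi(\widehat S)\le|\widehat S\cap S_\kappa|\,b(1)+\Psi(S_\kappa^c),$$
the regret per sensor is at least $b_*-2\delta-b(1)/M-o(1)$.

For estimation, we may assume $0\le\widehat\Psi\le r\,b(1)$. The means of $\widehat\Psi(S_1)$ under $\kappa=1$ and $\kappa=2$ differ by $o(r)$. The means of $\Psi(S_1)$ differ by at least $(b_*-2\delta-o(1))r$. One of the two mean errors is therefore at least half of this gap, up to $o(r)$. Let $M\to\infty$ and $\delta\to0$. ∎

In both problems the sets $S_\kappa$ partition the first $Mr$ sensors, and all other outputs are zero.

For $x=(x_1,\dots,x_q)$ with independent standard Gaussian blocks in $\mathbb R^k$, $k\ge3$, put
$$\phi(x)=\frac{x_1}{|x_1|}\otimes\dots\otimes\frac{x_q}{|x_q|}.$$
This unit vector has $\mathbb E\phi\phi^\top=k^{-q}I$. For any matrix $A$ and $t\ge2$,
$$\|A\phi\|_{L^t}\le t^{q/2}\|A\phi\|_{L^2}=(t/k)^{q/2}\|A\|_F.\tag{8}$$
Indeed, the singular value decomposition and Minkowski's inequality give $\|Ax_1\|_{L^t}\le\sqrt t\,\|Ax_1\|_{L^2}$. This passes to $x_1/|x_1|$, because the radius is independent of the direction and its $L^t$ norm dominates its $L^2$ norm. The bound holds for Hilbert-space-valued maps, so it can be applied to one factor at a time.

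A *field of type $(q,k)$* is $f(x)=g\cdot\phi(x)$, where $g$ is a standard real or circular complex Gaussian vector and the dot product is bilinear. For every fixed $g$, using $\mathbb E|x_1|^{-2}=1/(k-2)$,
$$\mathbb E_x|f|^2=\frac{|g|^2}{k^q},\qquad\mathbb E_x|\nabla f|^2=q\,\frac{k-1}{k-2}\,\frac{|g|^2}{k^q}.\tag{9}$$
The same formulas hold for $f^2$ and $\nabla f\cdot\nabla f$, with $g\cdot g$ in place of $|g|^2$.

The *jet* of $f$ at $x$ lists its value and its derivatives along orthonormal tangent frames of the $q$ spheres. Given $x$, the jet determines $f(x)$ and $\nabla f(x)$ linearly. It equals $A(x)g$, where $A(x)$ is real and has $J=1+q(k-1)$ orthonormal rows. If the frames are chosen at random, each row is distributed as $\phi$. Thus, for independent $x$ and $x'$,
$$\mathbb E\|A(x)A(x')^\top\|_F^2=J^2/k^q.$$

For type $(3,\nu)$, this tends to zero as $\nu\to\infty$. We use two consequences.

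* **Independence.** The jets at any fixed number of samples approach, in total variation, independent standard Gaussian vectors that are independent of the samples. This holds because their conditional covariance tends to the identity in Frobenius norm, in probability.
* **Self-averaging.** For a real field, a bounded function $\beta$ and $\xi\sim\mathcal N(0,1)$, we have $\mathbb E_x\beta(f)\to\mathbb E\beta(\xi)$ and $\mathbb E_x[\beta(f)|\nabla f|^2]\to3\mathbb E\beta(\xi)$ in probability. The means converge by (9) and the independence of value and gradient. The variances vanish by the independence property for two samples, since the integrands have bounded fourth moments.

**Remark.** No accurate surrogate can be learned uniformly over $\mathcal F$. Let each $F_j$ be $a$ times an independent real field of type $(2,\nu)$, with $a^2<L^2/2$. Values and Jacobians reveal at most $2N\nu$ linear functionals of its $\nu^2$ coefficients. As $\nu\to\infty$, with probability tending to one, $F\in\mathcal F$ and any given learning rule has mean-square error at least $(1-o(1))a^2$ at each sensor. This is the whole variance. Theorem 4 thus goes beyond what a bound through the generalization error can provide.

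### 4.2 Hidden-phase problem

This subsection proves Theorem 1(b). Fix $M$ and $\delta$, and put
$$p=\lfloor\alpha\rfloor+4,\qquad\varepsilon=\frac{p-\alpha-3}2,\qquad k=\Big\lfloor\frac r{\log^2r}\Big\rfloor,\qquad a^2=\frac{L^2}{p+17}.$$
Fix an integer $s_0>2\alpha/\varepsilon$. For large $k$, there are graphs on $k$ vertices with girth at least $s_0$ and at least $k^{1+c(s_0)}$ edges, where $c(s_0)>0$ [14]. Keep $Mr$ edges of such a graph and identify them with the sensors.

Take the following independent fields, each on its own block of parameters except that all $G_e$ share one block $x$:

* a complex field $G_e$ of type $(p,k)$ for each edge $e$;
* a complex field $H_u$ of type $(3,\nu)$ for each vertex $u$;
* a real field $w_e$ of type $(3,\nu)$ for each edge $e$.

We call the blocks of the $w_e$ *private* and the others *shared*. Let $\rho=2\pi\Phi$, where $\Phi$ is the standard normal distribution function. Under hypothesis $\kappa$, define for $e=\{u,u'\}$
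$$\omega_e=\begin{cases}\rho(w_e),&e\in S_\kappa,\\ \operatorname{dist}(\rho(w_e),2\vartheta\mathbb Z),&e\notin S_\kappa,\end{cases}\qquad\zeta_e=G_eH_uH_{u'}\exp(\mathrm i\omega_e).$$
A decoy's phase $\omega_e$ stays in $[0,\vartheta]$, yet its gradient agrees up to sign with that of an informative phase.

Finally, take $\ell$ independent copies of this construction on disjoint parameter blocks, and set
$$F_e^\kappa=a\sqrt{2/\ell}\,\sum_{l=1}^\ell\operatorname{Re}\zeta_e^{(l)}.$$
We choose $\ell$ large and then $\vartheta$ small, both independent of $r$. For each $r$, we take $\nu$ as large as needed. We verify the conditions of Lemma 5 with $b_*=b(p+17)$.

*Gradient bound.* The four factors of $\zeta_e$ depend on disjoint blocks. By (9) and Chebyshev's inequality, with probability $1-o(1)$ all fields $G_e$ satisfy $|g|^2/k^p=1+o(1)$ and $g\cdot g/k^p=o(1)$. Self-averaging gives
$$\mathbb E_m|\nabla\omega_e|^2\to3\mathbb E\rho'(\xi)^2=2\sqrt3\,\pi<11.$$
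Hence, simultaneously for all edges and copies,
$$2\mathbb E_m|\operatorname{Re}\nabla\zeta_e|^2=\mathbb E_m|\nabla\zeta_e|^2+\operatorname{Re}\mathbb E_m[\nabla\zeta_e\cdot\nabla\zeta_e]=p+6+2\sqrt3\,\pi+o(1)<p+17.$$
This proves condition 1.

*Informative sensors.* Given the shared parameters, the sensors are independent. Thus $\Psi(S_\kappa)$ is at least the sum of their individual conditional information gains.

As $\nu\to\infty$, the phases of an informative sensor become uniform. Its conditional law therefore tends to that of $a\sqrt{2/\ell}\sum_l|c_l|\cos U_l$, with independent uniform angles $U_l$. Here the $c_l=(G_eH_uH_{u'})^{(l)}$ are independent products of three standard complex Gaussians.

As $\ell\to\infty$, we have $\ell^{-1}\sum_l|c_l|^2\to1$ and $\ell^{-1}\max_l|c_l|^2\to0$ almost surely. By Lindeberg's theorem, the conditional law tends to $\mathcal N(0,a^2)$, whose information gain is $b_*$. Mutual information is lower semicontinuous under weak convergence. Truncating each conditional gain at $b_*$ and applying Fatou's lemma gives the first half of condition 2, for large $\ell$ and $\nu$.

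*Decoys.* Let $\Lambda$ record, to accuracy $1/r$ and in every copy, the $p$ unit vectors in $\phi(x)$ and the $k$ values $H_u$. Its expected entropy is $O(\ell k\log r)=o(r)$.

Substitute these rounded values into $F_e^\kappa$ and set $\omega_e=0$. For a decoy, this causes an expected squared error of at most $C\ell(\vartheta^2+r^{-2})$, where $C$ depends only on $p$ and $L$. By (2),
$$\mathbb E\Psi(S_\kappa^c)\le o(r)+CM\ell\vartheta^2r.$$
For small $\vartheta$, this completes condition 2.

*Training data.* It suffices to treat one copy. By the independence property, we may replace the jets of all cubic fields at the $N$ samples by independent Gaussians. The phases $\psi_{i,u}=\arg H_u(m_i)$ are then independent and uniform. They are also independent of the rotated jets $\exp(-\mathrm i\psi_{i,u})\operatorname{jet}H_u(m_i)$.

Give the procedure the samples, these rotated jets, the gradients $\nabla\omega_e(m_i)$, and the vectors
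$$W_{i,e}=\exp\big(\mathrm i[\psi_{i,u}+\psi_{i,u'}+\omega_e(m_i)]\big)\operatorname{jet}G_e(m_i).$$
By the product rule, they determine every $\zeta_e(m_i)$ and $\nabla\zeta_e(m_i)$ through a formula that does not involve $\kappa$.

The joint law of the first three items does not depend on $\kappa$. Indeed, $\nabla\omega_e=\pm\rho'(w_e)\nabla w_e$ with a sign determined by $w_e$, and $\nabla w_e$ is symmetric and independent of $w_e$. It remains to show that replacing the phase factors in all $W_{i,e}$ by independent uniform ones costs $o(1)$ in total variation. After that replacement, nothing given to the procedure depends on $\kappa$.

We make the replacement one sample at a time. At sample $i$, condition on all parameters, on the first three items, on all $\omega_e$, and on the phases and jets of the $G_e$ at the other samples. Let $V$ be the span of the rows of $A(x)$ at those other samples. With $A$ evaluated at sample $i$, put $\Gamma=AP_VA^\top$ and $v=\operatorname{tr}\Gamma$, where $P_V$ is the orthogonal projector onto $V$.

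Since $\dim V\le NJ$, applying (8) to each row of $A$ gives, for every fixed $t\ge1$,
$$\|v\|_{L^t}\le(2t)^pNJ^2/k^p=r^{-1-2\varepsilon+o(1)}.$$
Taking $t$ large shows that $v\le r^{-1-\varepsilon}$, except with probability $o(1/N)$. Assume this bound.

The vectors $\exp(\mathrm i\omega_e)\operatorname{jet}G_e(m_i)$ are conditionally independent. Their laws $Q_e$ are complex Gaussian, with covariance $I-\Gamma$ and means $\mu_e$. Given only the parameters and the $\omega_e$, these means are independent centered complex Gaussians with covariance $\Gamma$.

Let $\bar Q_e$ be the average of $Q_e$ under multiplication by a uniform phase. After whitening, $Q_e$ has density $\exp(2\operatorname{Re}\langle\mu',z\rangle-|\mu'|^2)$ relative to the standard Gaussian, where $|\mu'|^2\le2|\mu_e|^2$. By Jensen's inequality, $\bar Q_e$ has density at least $\exp(-|\mu'|^2)$. Therefore
$$1+\chi^2(Q_e\|\bar Q_e)\le\exp(3|\mu'|^2)\le\exp(6|\mu_e|^2),$$
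and averaging over $\mu_e$ gives
$$\mathbb E\chi^2(Q_e\|\bar Q_e)\le\det(I-6\Gamma)^{-1}-1\le12v.\tag{10}$$

Decompose $dQ_e/d\bar Q_e=\sum_{\lambda\in\mathbb Z}f_{e,\lambda}$ into frequencies of the circle action. The terms are orthogonal in $L^2(\bar Q_e)$, and $f_{e,0}=1$. Averaging the product of these densities over the vertex phases $\psi_{i,u}$ retains only the frequency vectors $(\lambda_e)$ with
$$\sum_{e\ni u}\lambda_e=0\quad\text{at every vertex }u.$$
The support of a nonzero such vector has no vertex of degree one. It therefore contains a cycle and has at least $s_0$ edges.

By orthogonality and (10), the expected $\chi^2$ divergence of the law of $(W_{i,e})_e$ from $\bigotimes_e\bar Q_e$ is at most
$$\sum_{s\ge s_0}\binom{Mr}s(12v)^s=O(r^{-\varepsilon s_0}).$$
One replacement thus costs $O(r^{-\varepsilon s_0/2})+o(1/N)=o(1/N)$ in total variation. Summing over the $N$ samples proves condition 3. Since $p+17=\lfloor\alpha\rfloor+21$, Theorem 1(b) follows. ∎

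### 4.3 Projected-tensor problem

Without Jacobians, the whole gradient budget can be spent on one tensor. Let $\alpha>3$ be non-integer and fix $M$. Put
$$p=\lceil\alpha\rceil\ge4,\qquad k=\lfloor r/\log^2r\rfloor,\qquad D=k^p,\qquad d_0=Mr.$$
Let $\phi$ have $p$ factors, and let $O$ consist of the first $d_0$ rows of a Haar orthogonal $D\times D$ matrix. Let $\pi_0$ be the law of the first $d_0$ coordinates of a uniform point of $\mathbb S^{D-1}$.

**Lemma 6.** *For independent copies $\phi_1,\dots,\phi_N$ of $\phi$, the law of $(O\phi_i)_{i\le N}$ is within $o(1)$ of $\pi_0^{\otimes N}$ in total variation.*

*Proof.* Put $\varepsilon=(p-\alpha)/3$ and $v_0=r^{-\varepsilon}$. For large $r$ we have $N/D\le r^{-2\varepsilon}$. By (8) with a large fixed $t$, every subspace $V$ of dimension at most $N$ satisfies
$$\mathbb P(|P_V\phi|^2>v_0)\le r^{-4p}.$$
At a cost of $Nr^{-4p}$ in total variation, we may therefore draw each $\phi_i$ conditionally on $|P_V\phi_i|^2\le v_0$, where $V$ is the span of its predecessors.

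Fix the predecessors. Let $\mu$ be the law of $Q\phi_i$, where $Q$ is a uniform orthogonal map that fixes $V$ pointwise. Given $OP_V$, the matrices $O$ and $OQ$ have the same law. The conditional law of $O\phi_i$ is thus an average of the pushforwards $O_\#\mu$. The earlier outputs are determined by the predecessors and $OP_V$. By the chain rule and convexity of the KL divergence, and by Pinsker's inequality, it suffices to prove
$$\mathbb E_O\,\chi^2(O_\#\mu\|\pi_0)=O(d_0^4/D^2).\tag{11}$$
Indeed, $Nd_0^4/D^2=r^{\alpha+4-2p+o(1)}\to0$.

Take an orthonormal basis of orthogonal polynomials for $\pi_0$. Exactly $\binom{d_0+t-1}t$ of them have degree $t$. Viewed on $\mathbb S^{D-1}$, each of these is a spherical harmonic of degree $t$. To see this, note that conditioning on the first $d_0$ coordinates does not raise the degree of a polynomial, so each is orthogonal to all polynomials of lower degree on the sphere.

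Polynomials are dense in the continuous functions on the ball. Hence $\chi^2(O_\#\mu\|\pi_0)$ is the sum of the squared means, under $O_\#\mu$, of the nonconstant basis elements. The Funk–Hecke formula and Laplace's integral for Gegenbauer polynomials [15] now give
$$\mathbb E_O\,\chi^2(O_\#\mu\|\pi_0)=\sum_{t\ge1}\binom{d_0+t-1}t\mathbb E\zeta^t,\qquad\zeta=s+\mathrm i\tau\sqrt{1-s^2}.\tag{12}$$
Here $s=w\cdot w'$ for independent $w,w'\sim\mu$, and $\tau$ is one coordinate of an independent uniform point of $\mathbb S^{D-2}$.

The odd terms vanish because $\mu$ is symmetric. Without the conditioning, $\mathbb Es^2$ would equal $1/D$, so with it $\mathbb Es^2\le(1-r^{-4p})^{-2}/D$. Since $\mathbb E\zeta^2=(D\,\mathbb Es^2-1)/(D-1)$, the term $t=2$ is $O(d_0^2r^{-4p})$.

For $t\ge4$, put $v=|P_Vw|^2$ and $v'=|P_Vw'|^2$. Then
$$s=P_Vw\cdot P_Vw'+\sqrt{(1-v)(1-v')}\,\tau',$$
where $\tau'$ is one coordinate of a uniform unit vector in $V^\perp$, independent of $\tau$. The event $\mathcal A=\{|\tau|,|\tau'|\le v_0\}$ fails with probability at most $4e^{-Dv_0^2/4}$.

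We first treat $\mathcal A^c$. Cauchy–Schwarz gives $1-|s|\ge(1-v_0)(1-|\tau'|)$. Together with $1-|\zeta|^2=(1-s^2)(1-\tau^2)$, this yields
$$1-|\zeta|\ge(1-\tau^2)(1-\tau'^2)/8.$$
A coordinate $\tau$ on $\mathbb S^{j-1}$ with $j\ge4d_0+2$ satisfies
$$\mathbb E(1-\tau^2)^{-2d_0}=\prod_{l=1}^{2d_0}\frac{j-2l}{j-1-2l}\le4^{d_0}.$$
Summing the series in absolute value and applying Cauchy–Schwarz, the contribution of $\mathcal A^c$ to (12) is at most
$$\mathbb E\big[\mathbf 1_{\mathcal A^c}(1-|\zeta|)^{-d_0}\big]\le2\cdot32^{d_0}e^{-Dv_0^2/8}.$$
This is smaller than every power of $1/r$, because $Dv_0^2\gg d_0$.

On $\mathcal A$ we have $|\zeta|\le3v_0$. Moreover, (8) gives $\|s\|_{L^t}\le2(t/k)^{p/2}$, where the factor two covers the conditioning, and $\|\tau\|_{L^t}\le(t/k)^{p/2}$. The contribution of $\mathcal A$ to term $t$ is therefore at most $\beta_t^t$, where
$$\beta_t=3e\,(1+d_0/t)\min\{v_0,(t/k)^{p/2}\}.$$
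For large $r$ there are three ranges.

* If $4\le t\le8p/\varepsilon$, then $\beta_t=O(d_0/\sqrt D)$. These terms sum to $O(d_0^4/D^2)$.
* If $8p/\varepsilon<t\le20d_0v_0$, then $t\le k$, and $p\ge4$ gives $\beta_t\le6e(d_0/k)(t/k)\le r^{-\varepsilon/2}$. These terms sum to $O(r^{-4p})$.
* If $t>20d_0v_0$, then $\beta_t\le3ev_0+3e/20\le\frac12$. These terms sum to $O(2^{-20d_0v_0})$.

This proves (11). ∎

*Proof of Theorem 1(c).* Let $u\in\mathbb R^{d_0}$, $z\in\mathbb R^D$ and $x\in\mathbb R^{pk}$ be independent standard Gaussians. Define
$$G_j^\kappa(u,z,x)=\begin{cases}a\,u_j,&j\in S_\kappa,\\ a\,|z|\,(O\phi(x))_j,&j\le d_0,\ j\notin S_\kappa,\end{cases}\qquad a^2=\frac{L^2}{p\frac{k-1}{k-2}+\frac1D}.$$
By (9), these maps belong to $\mathcal F$. The informative block has $\Psi(S_\kappa)=\frac r2\log(1+a^2)=(b(p)-o(1))r$.

For the decoys, round the $p$ unit vectors in $\phi(x)$ to accuracy $1/D$ and replace $|z|$ by $\sqrt D$. Since $\|O\|=1$ and $\mathbb E(|z|-\sqrt D)^2\le2$, the total mean-square error is $O(1)$. By (2),
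$$\Psi(S_\kappa^c)\le pk\log(3D)+O(1)=o(r).$$

Multiplication by the independent radius $|z|$ turns $\pi_0$ into $\mathcal N(0,I_{d_0})$. By Lemma 6, under every hypothesis the $N$ output vectors are within $o(1)$ of independent $\mathcal N(0,a^2I_{d_0})$ vectors.

It remains to hide the inputs. Set $F^\kappa(m)=G^\kappa(U^\top m)$, where $U$ is a uniformly random $n\times(d_0+D+pk)$ matrix with orthonormal columns. This changes neither $\Psi$ nor the gradient norms.

Write $(m_1,\dots,m_N)=Q\Gamma^{1/2}$, where $\Gamma$ is the Gram matrix and $Q$ has orthonormal columns. Fix $r$ and let $n\to\infty$. Then $\Gamma/n\to I$ in probability. The matrix $U^\top Q$ is independent of the samples and is distributed as a fixed-size corner of a Haar orthogonal matrix. Such a corner, multiplied by $\sqrt n$, converges in total variation to a standard Gaussian matrix [16].

For large $n$, the vectors $U^\top m_i$ are therefore arbitrarily close in total variation to standard Gaussians independent of all the samples. Lemma 5 applies with $b_*=b(p)$, and part (a) supplies the matching upper bounds. ∎

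## 5 Conclusions

We have identified the limits of selecting sensors from independent prior samples, for Gaussian priors and noise and a mean-square gradient bound on each sensor. In the regime (3), spectral decay and an accurate surrogate are both unnecessary for a dimension-independent number of solves. That number is polynomial in $r$ for any fixed regret $\eta$ per sensor. For small $\eta$, the optimal exponent is $L^2/(e^{2\eta}-1)$ up to an absolute additive constant, whether or not Jacobians are supplied. No architecture trained on these data can improve on this over the whole class.

Several questions remain open. We have not optimized the constant 21, and the exact limit with Jacobians is unknown. Without Jacobians, the limit is unknown for integer $\alpha$ and for $\alpha<3$. The minimization in (5) is exhaustive, and we do not know whether an efficient method can match it. Finally, both hard problems rely on independent sampling, so solves at correlated or adaptively chosen parameters may do better.
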